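\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\hi}{\bar{\pi}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\emp}{\mathfrak{E}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}

\title{Sharp Deviation Bounds for the Private Estimation of Many Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

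\begin{abstract}
This work concerns the probability that an $\epsilon$-differentially private estimator of $m$ statistical quantiles makes a large error. In the concentration inequality of Lalanne, Garivier and Gribonval, the privacy exponent is divided by $\log^2 m$. Later algorithms still divide it by $\log m$. We give a polynomial-time estimator that retains a fraction $1-\theta$ of the optimal exponent for a single median, constants included, whatever $m$ is. The number of quantiles only shifts the error, by $O(\log^2(m/\theta)/(\theta n\epsilon))$, and only a lower bound on the density is assumed. We then show that this tradeoff between the typical error and the exponent is unavoidable. In particular, for many quantiles in a high-privacy regime, the minimax error at confidence $1-e^{-\ell}$, multiplied by the lower bound on the density, is
\[
\frac{\ell}{n\epsilon}+\frac{\epsilon}{8}+\Theta\Big(\frac{\sqrt{\ell}\,\log N+\log^2N}{n\epsilon}\Big),\qquad N\asymp\min(m,n\epsilon).
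\]
The lower bound moves the parameter along a flow that expands volume.
\end{abstract}

\section{Introduction}

Quantiles are among the first summaries that an analyst publishes, and an exact empirical quantile is the record of one individual. Differential privacy (DP) \citep{dmns} is the usual way to rule out such disclosures. It forces the estimator to be random (see Section~\ref{sec:background}), so one has to ask how often this randomness causes a large error.

Let $P$ be a distribution on $[0,1]$, with distribution function $F$ and quantile function $F^{-1}(p)=\inf\{x: F(x)\ge p\}$. We observe $X_1,\dots,X_n$ i.i.d.\ from $P$ and we are given orders $\bp=(p_1,\dots,p_m)$ in $(0,1)$. The error of an estimator $\bq=(q_1,\dots,q_m)$ is
\[
\err(\bq)=\|\bq-F^{-1}(\bp)\|_\infty .
\]
Suppose that $P$ has a density between $\lo>0$ and $\hi$. The main result of \citet[Theorem 3.5]{lgg} is that, for orders that are not too extreme and $\gamma$ not too large, the recursive algorithm RecExp of \citet{kss} satisfies
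\begin{equation}\label{eq:lgg}
\Prob\big(\err(\bq)>\gamma\big)\le 4n\sqrt{2e\hi m}\,\exp\Big(-\frac{n\epsilon\lo\gamma}{32\log_2^2(2m)}\Big)+4m\exp\Big(-\frac{n\lo^2\gamma^2}{8}\Big).
\end{equation}
The first exponent vanishes as $m$ grows. A finer analysis of RecExp cannot prevent this, since the same authors bound its failure probability from below by $\frac12\exp(-n\epsilon/(2\log_2(2m)))$ for $\gamma\le1/4$. This article determines how $m$ has to enter such an inequality when all private estimators are allowed.

\subsection{Related work}

For a single quantile, the reference algorithm is the exponential mechanism QExp \citep{mt,smith}. Statistical rates for this problem are studied by \citet{ad}, \citet{tvz} and \citet{rd}.

For many quantiles, the joint mechanism of \citet{gjk} was followed by RecExp, and then by the algorithm SliceQuantiles of \citet{imola}. The latter has the best guarantee in $m$ that we know of under pure DP. If the orders are sufficiently separated, its rank error is $O((\ln b+\ln m\ln(m/\beta))/\epsilon)$ with probability $1-\beta$, where $1/b$ is the smallest gap in the data. For i.i.d.\ data, $\ln b$ is at least of order $\ln n$. One can also release the distribution function with the binary tree mechanism \citep{dnpr,css}, on a regular grid or on a privately chosen partition \citep{dnrr}, and invert it. All these guarantees multiply $\ln(1/\beta)$ by a logarithmic factor. Table~\ref{tab:rates} gives a comparison.

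On the side of lower bounds, \citet{bdl} and \citet{hl} recently proved that $k$ private prefix sums have expected maximal error $\Omega(\ln^2k/\epsilon)$ on worst-case data. A term $\ln^2m/(n\epsilon)$ is therefore to be expected for quantiles. Their theorems concern the expected error, and they leave open how the dimension interacts with the confidence level.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Estimator & $n\epsilon\;\times$ privacy overhead\\
\midrule
RecExp, from \eqref{eq:lgg} & $\ln^2 m\,(\ell+\ln(nm))$\\
SliceQuantiles (separated orders) & $\ln n+\ln m\,(\ell+\ln m)$\\
Binary tree on a regular grid & $\ln(n\epsilon)\,(\ell+\ln(n\epsilon))$\\
TiltExp (this work) & $\ell+\ln^2\min(m,\lceil n\epsilon\rceil)$\\
\bottomrule
\end{tabular}
\caption{Order of the error due to privacy at confidence $1-e^{-\ell}$, for fixed $\lo$ and $\hi$.}
\label{tab:rates}
\end{table}

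\subsection{Contributions}

Our first result is an estimator, TiltExp, with a concentration inequality that replaces \eqref{eq:lgg} (Theorem~\ref{thm:upper}). Its exponent does not depend on $m$, and the constants $1/32$ and $1/8$ become, up to a factor $1-\theta$, the optimal values $1$ and $2$. The prefactors $n$, $m$ and $\hi$ disappear, as do the restrictions on $\bp$ and $\gamma$. What remains is an additive offset of order $\ln^2(N/\theta)/(\theta n\epsilon)$, where $N\le\min(m,\lceil n\epsilon\rceil)$ is the effective number of quantiles.

Our second result is that the factor $1/\theta$ in this offset is necessary. Any private estimator with median error of order $K\ln^2N/(n\epsilon)$ loses a fraction of order $1/K$ of the privacy exponent (Theorem~\ref{thm:tradeoff}). At a prescribed confidence $1-e^{-\ell}$, this tradeoff creates a term $\sqrt\ell\ln N/(n\epsilon)$ in the minimax error (Theorem~\ref{thm:lower}). To our knowledge this term has not been identified before, for quantiles or for prefix sums.

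Corollary~\ref{cor:minimax} combines the two results. It gives the minimax rate for all $n,m,\epsilon,\ell$, the leading constant at high confidence when the offset is negligible, and the order of the second term in a high-privacy regime.

\section{Background}\label{sec:background}

This section fixes the notation and recalls the tools that we borrow, which are stated as Facts.

\subsection{Differential privacy}

Two datasets in $[0,1]^n$ are neighbors if they differ in one entry. A randomized algorithm $M$ is $\epsilon$-DP if $\Prob(M(X)\in S)\le e^\epsilon\,\Prob(M(X')\in S)$ for all neighbors $X,X'$ and all measurable $S$. Budgets add up when algorithms are composed, even adaptively. A function of the dataset has sensitivity $1$ if it changes by at most $1$ between neighbors. We assume $0<\epsilon\le1$ throughout. Note that \eqref{eq:lgg} is stated for addition/removal neighbors. For our relation, $\epsilon$ must be halved there.

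\subsection{Private empirical quantiles and counts}

Let $F_n$ be the empirical distribution function, and let $F_n(x^-)$ be its left limit at $x$.

\begin{fact}[\citealp{massart}]\label{fact:dkw}
For every $P$ and $v\ge0$, $\Prob(\|F_n-F\|_\infty>v)\le2e^{-2nv^2}$.
\end{fact}

\paragraph{QExp.} For an order $p$ and a budget $\epsilon$, QExp draws a point of $[0,1]$ with density proportional to $\exp(-\frac{\epsilon n}{2}|F_n(x)-p|)$. It is $\epsilon$-DP \citep{mt,smith}. We do not round the target rank $np$.

\paragraph{Binary tree.} Given thresholds $g_1\le\dots\le g_M$ and $g_0=-\infty$, place the intervals $(g_{i-1},g_i]$ at the leaves of a binary tree with $H=1+\lceil\log_2M\rceil$ levels. Add independent Laplace noise of scale $2H/\epsilon$ to the number of data points in each node. Summing at most $H$ nodes gives an estimate $\tilde c(g_i)$ of $nF_n(g_i)$.

\begin{fact}[Empirical error of the tree; \citealp{dnpr,css}]\label{fact:tree}
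This mechanism is $\epsilon$-DP. For every dataset, with probability at least $1-\beta$,
\[
\max_i|\tilde c(g_i)-nF_n(g_i)|\le 4H\big(H+\ln(1/\beta)\big)/\epsilon .
\]
\end{fact}

To check the constants, note that each noise variable $\xi$ has $\E e^{\epsilon\xi/(4H)}=4/3$. So the error exceeds $x$ with probability at most $2M(4/3)^He^{-\epsilon x/(4H)}\le e^{H-\epsilon x/(4H)}$.

\subsection{Effective number of quantiles and reference exponent}

Orders closer than $1/(n\epsilon)$ can share an estimate. The \emph{effective number of quantiles} is
\[
N=\big|\{\lceil n\epsilon p_j\rceil:1\le j\le m\}\big|\le\min(m,\lceil n\epsilon\rceil).
\]
For the regular orders $p_j=j/(m+1)$, the two sides are of the same order.

A deviation $u$ can be split into a part $v$ caused by sampling and a part $u-v$ caused by the privacy noise. This leads to the exponent
\begin{equation}\label{eq:I}
I(u)=\min_{v\ge0}\big[2v^2+\epsilon(u-v)_+\big]=
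\begin{cases}2u^2&\text{if }0\le u\le\epsilon/4,\\ \epsilon u-\epsilon^2/8&\text{if }u\ge\epsilon/4.\end{cases}
\end{equation}
Similar splittings govern private tests and private bandits \citep{ckmsu,azize}. We have $I(u)\le\min(2u^2,\epsilon u)$, and $I(\lambda u)\ge\lambda^2I(u)$ for $\lambda\in[0,1]$. The inverse of $nI$ is the concave function
\[
\psi(\ell)=\sqrt{\frac{\ell}{2n}}\quad\text{if }\ell\le\frac{n\epsilon^2}{8},\qquad\qquad
\psi(\ell)=\frac{\ell}{n\epsilon}+\frac\epsilon8\quad\text{otherwise}.
\]
It is within a factor $2$ of $\sqrt{\ell/(2n)}+\ell/(n\epsilon)$.

\section{Statistical utility of TiltExp}\label{sec:upper}

We write $P\ge\lo$ if $P(S)\ge\lo\,\mathrm{Leb}(S)$ for every Borel set $S\subset[0,1]$. This is the only hypothesis of the section. It allows unbounded densities and atoms.

\subsection{How to remove the gaps and keep the whole budget}

There are two obstacles. The first is that the usual analysis of QExp goes through the smallest gap between data points, which brings in $\ln n$ and $\hi$. We use instead that the density of QExp is unimodal, with its mode at the empirical quantile. A few draws from a unimodal law give a confidence interval for its mode, an idea found for instance in \citet{edelman}.

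\begin{lemma}[Localization with QExp]\label{lem:qexp}
Let $Y_0,\dots,Y_T$ be independent runs of QExp on the same dataset, each with order $p$ and budget $\epsilon\le1$. Let $\Delta=\max_i|Y_i-Y_0|$ and $W=[Y_0-5\Delta,Y_0+5\Delta]\cap[0,1]$.
\begin{enumerate}
\item[(i)] For every dataset, $\Prob(F_n^{-1}(p)\notin W)\le2^{-T}$.
\item[(ii)] If the data are i.i.d.\ from $P\ge\lo$, then for every $y>0$,
\[
\Prob\big(\lo\,|Y_0-F^{-1}(p)|>y\big)\le4e^{-n\epsilon y/9}+2e^{-2ny^2/9}.
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:qexp}.

The second obstacle is that dividing the budget among the levels of a tree also divides the exponent. We run the tree with a small budget and spend the rest on rejecting inaccurate outputs. Private amplification by repetition goes back to \citet{glmrt} and \citet{lt}, and exponential weighting by the maximal error is used by \citet{su}. Selection and renormalization normally cost a constant factor in the budget. The next lemma shows that this factor is close to $1$ when rejections are rare.

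\begin{lemma}[Tilting]\label{lem:tilt}
Let $M$ be $\epsilon_0$-DP, and let $\emp_X(o)$ have sensitivity $1$ for each output $o$. Suppose that $\Prob(\emp_X(M(X))>R)\le\delta<1$ for every dataset $X$. Run $M(X)$ repeatedly, accept an output $o$ with probability $\exp(-\epsilon_1(\emp_X(o)-R-1)_+)$, and let $\tilde M(X)$ be the first accepted output. Then $\tilde M$ is $\frac{\epsilon_0+\epsilon_1}{1-\delta}$-DP. Moreover, for every $X$, every measurable $S$ and every $t\ge0$,
\[
\Prob(\tilde M(X)\in S)\le\frac{\Prob(M(X)\in S)}{1-\delta},\qquad
\Prob\big(\emp_X(\tilde M(X))>R+1+t\big)\le\frac{e^{-\epsilon_1t}}{1-\delta}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:tilt}.

\subsection{The estimator}

TiltExp has one parameter $\theta\in(0,1/2]$, and it does not need to know $\lo$. Set
\[
\delta=\frac\theta4,\qquad T=\Big\lceil\log_2\frac{2N}{\delta}\Big\rceil,\qquad K=N(T+1),\qquad G=\Big\lceil\frac{360K\ln(eK)}{\delta^2}\Big\rceil,
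\]
\[
H=1+\lceil\log_2(NG)\rceil,\qquad R=\frac{8H(H+\ln(2/\delta))}{\delta\epsilon}.
\]
Keep one representative order for each of the $N$ values of $\lceil n\epsilon p_j\rceil$. A \emph{proposal} is a family of intervals $[a_p,b_p]$, indexed by the representatives and drawn as follows.
\begin{enumerate}
\item For each $p$, build the window $W_p$ of Lemma~\ref{lem:qexp} from $T+1$ runs of QExp, each with budget $\delta\epsilon/(2K)$.
\item Cut each window into $G$ closed cells of equal length. Run the binary tree mechanism with budget $\delta\epsilon/2$ on the $NG$ right endpoints.
\item Let $[a_p,b_p]$ be the leftmost cell of $W_p$ with $\tilde c(b_p)\ge np$, or the last cell if there is none.
\end{enumerate}
The empirical error of a proposal is
\[
\emp_X=n\max_p\max\big\{0,\;F_n(a_p^-)-p,\;p-F_n(b_p)\big\}.
\]
TiltExp accepts a proposal with probability $\exp(-(1-2\delta)\epsilon(\emp_X-R-1)_+)$, and otherwise starts again from step~1. After acceptance it returns $q_j=a_p$, where $p$ is the representative of $p_j$.

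\subsection{Statistical properties of TiltExp}

\begin{theorem}[Statistical utility of TiltExp]\label{thm:upper}
TiltExp is $\epsilon$-DP. There is an absolute constant $C$ such that, for all $n\ge1$, all orders $\bp$, all $\theta\in(0,1/2]$ and all $P\ge\lo>0$, its output $\bq$ satisfies
\begin{equation}\label{eq:main}
\Prob\Big(\lo\,\err(\bq)>\frac{C\ln^2(N/\theta)}{\theta\,n\epsilon}+u\Big)\le\frac8\theta\,e^{-(1-\theta)\,nI(u)}\qquad\text{for every }u\ge0 .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
On every dataset, a proposal has $\emp_X\le R$ with probability at least $1-\delta$, so Lemma~\ref{lem:tilt} applies. The statistical error is controlled by $\|F_n-F\|_\infty$, by $\emp_X/n$ and by the length of the cells. The first term has a Gaussian tail. Given the data, the second has an exponential tail with rate almost $n\epsilon$. Together they produce the exponent $I$. The cells are negligible by Lemma~\ref{lem:qexp}(ii). The small budget of each run of QExp is harmless, because it is compensated by $G$, and $G$ enters $R$ only through its logarithm.
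\end{proof}
The full proof is in Appendix~\ref{app:upper}.

With $\theta=1/2$, one estimator achieves, for every $\ell\ge1$ and with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:rate}
\lo\,\err(\bq)=O\bigg(\sqrt{\frac\ell n}+\frac{\ell+\ln^2N}{n\epsilon}\bigg).
\end{equation}

\paragraph{Statistical complexity.} For $u\le\epsilon/4$, the exponent is $(1-\theta)2nu^2$. Up to the factor $1-\theta$, this is the exponent of Fact~\ref{fact:dkw}. There is no union bound over the quantiles.

\paragraph{Privacy overhead.} For $u\gg\epsilon$, the exponent is about $(1-\theta)n\epsilon u$. Up to the same factor, this is the tail of one Laplace count that uses the entire budget.

\paragraph{Computational aspects.} On average at most $8/7$ proposals are drawn. Up to logarithmic factors, each takes $O(nN+N^2/\theta^2)$ operations on real numbers. The number of rejections must not be published \citep{ar}.

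\begin{remark}
The construction and the proof are unchanged if $\bp$ is the whole interval $(0,1)$, with $N=\lceil n\epsilon\rceil$. So \eqref{eq:main} also controls the entire quantile function. The histogram bound of \citet[Theorem 4.4]{lgg} requires a Lipschitz density and excludes the extreme orders.
\end{remark}

\section{Lower bounds for all private estimators}\label{sec:lower}

Fix $0<\lo<1<\hi$, and let $\mathcal P$ be the set of distributions on $[0,1]$ with a density between $\lo$ and $\hi$. The failure probability of an estimator and the minimax error are
\[
\beta_\bq(\gamma)=\sup_{P\in\mathcal P}\Prob(\err(\bq)>\gamma),\qquad
\gamma^*(\ell)=\inf\big\{\gamma:\beta_\bq(\gamma)\le e^{-\ell}\text{ for some $\epsilon$-DP }\bq\big\}.
\]
We set $\omega=\min(1-\lo,\hi-1)$ and $\kappa=n(e^\epsilon-1)$, so that $n\epsilon\le\kappa\le(1+\epsilon)n\epsilon$.

\subsection{A family of hard distributions}

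Select $k$ of the orders and relabel them $p_1<\dots<p_k$. We call them \emph{$d$-separated} if the consecutive differences of $0,p_1,\dots,p_k,1$ are at least $d$. Let $0<a\le\omega d/4$ and $\Theta=[-\lo a,\lo a]^k$. For $\vartheta\in\Theta$, define
\[
F_\vartheta(x)=p_j+\vartheta_j+\lo(x-p_j)\qquad\text{for }x\in[p_j-a,p_j+a],
\]
set $F_\vartheta(0)=0$ and $F_\vartheta(1)=1$, and interpolate linearly elsewhere. Then $F_\vartheta^{-1}(p_j)=p_j-\vartheta_j/\lo$. An estimator $\bq$ thus yields $\hat\vartheta_j=\lo(p_j-q_j)$, with $\|\hat\vartheta-\vartheta\|_\infty\le\lo\,\err(\bq)$. Let $Q_\vartheta$ be the law of $\hat\vartheta$ when the data are drawn from $F_\vartheta$. Let $\one$ be the all-ones vector, and put
\[
\tv{z}=\frac12\sum_{i=1}^{k+1}|z_i-z_{i-1}|\quad(z_0=z_{k+1}=0),\qquad
\mu=\min(p_1,1-p_k)-2a,\qquad \rho_v=\frac{nv^2}{2\mu^2}.
\]

\begin{lemma}[Changes of parameter]\label{lem:change}
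Each $F_\vartheta$ defines a distribution in $\mathcal P$. If $\bq$ is $\epsilon$-DP, then for all $\vartheta,\vartheta'\in\Theta$ and all measurable $S$,
\begin{equation}\label{eq:priv}
Q_{\vartheta'}(S)\ge e^{-\kappa\tv{\vartheta'-\vartheta}}\,Q_\vartheta(S).
\end{equation}
If moreover $\vartheta'=\vartheta\pm v\one$, then for every $\alpha>1$,
\begin{equation}\label{eq:samp}
Q_{\vartheta'}(S)\ge e^{-\alpha\rho_v}\,Q_\vartheta(S)^{\alpha/(\alpha-1)}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:change}. The first inequality is a version of a lemma of \citet{kv}, with the constant that we need. The second is the usual R\'enyi bound for a likelihood ratio of bounded range \citep[see][]{cr}. For $k=1$, they show that $I$ is the right exponent for the median.

\begin{lemma}[One quantile]\label{lem:one}
Let $p$ be one of the orders, $d=\min(p,1-p)$ and $\ell\ge1$. If $\gamma^*(\ell)<\gamma\le\omega d/4$, then
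\[
\lo\gamma\ge(2d-4\gamma)^2\Big(1-\sqrt{(\ln2)/\ell}\Big)^2\psi(\ell).
\]
\end{lemma}
The proof is in Appendix~\ref{app:one}.

\subsection{Expansion of volume}

To create an error on the $j$-th quantile, one moves probability mass from its right to its left. The direction $\one_{[i,j]}$, the indicator of $\{i,\dots,j\}$, does this for any $i\le j$. Since $\tv{\one_{[i,j]}}=1$, all these directions have the same cost in \eqref{eq:priv}. With many quantiles, we can let $i$ depend on the current error vector so that the motion expands volume. The gain in volume then compensates part of the cost.

\begin{lemma}[An expanding field]\label{lem:field}
Let $L\ge1$ be an integer and $\Omega>0$. On $\R^{3^L}$, write $D_i=\sum_{i'\ge i}\partial/\partial z_{i'}$. There are smooth positive functions $w_1,\dots,w_{3^L}$ with $\sum_iw_i=1$ such that
\[
\sum_iD_iw_i(z)\ge2^{-13}\,\frac{L^2}{\Omega}\qquad\text{whenever }\max_iz_i-\min_iz_i\le\Omega .
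\]
\end{lemma}
The proof is in Appendix~\ref{app:field}. The vector $w(z)$ is the exit law of a random walk down a ternary tree. It is a differentiable relative of the tree decoders of \citet{gkkmw}, \citet{bdl} and \citet{hl}. As in the last two works, the proof compares sibling subtrees and telescopes a potential. The walk combines the conjugate transform of triadic martingales \citep[see][]{janson} with a drift that bounds the variation along the path, in the spirit of \citet{bourgain}. The inequality holds pointwise, so it can be integrated along a flow whose length is much larger than $\Omega$. This gives the key estimate.

\begin{lemma}[From typical errors to large errors]\label{lem:key}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $0<\gamma_0\le\gamma$. Suppose that $k$ of the orders are $d$-separated and that $a=(k+1)\gamma\le\omega d/4$. Let $\bq$ be $\epsilon$-DP with $\beta_\bq(\gamma_0)\le1/2$, let $u=\lo\gamma$, and let $v\in[0,u/4]$. Then, for some $r\in[0,\lo\gamma_0/2]$,
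\begin{equation}\label{eq:key}
\ln\frac1{\beta_\bq(\gamma)}\le1+\kappa(u-v)+\big(\sqrt{\rho_v}+\sqrt{2\ln k}\big)^2-\kappa r-\frac{2^{-19}\,u\ln^2k}{4r+5u/\sqrt k}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:key}. The number $r$ measures the typical error. If it is large, less distance remains to be covered, and we gain $\kappa r$. If it is small, the flow expands volume quickly, and we gain the last term.

\subsection{Application to the minimax error}

In the next three statements, $c>0$ is an absolute constant and $N_0$ depends only on $\lo$ and $\hi$.

\begin{theorem}[Typical error versus exponent]\label{thm:tradeoff}
Let $\bp$ be any orders with $N\ge N_0$, and let $\bq$ be $\epsilon$-DP with $\beta_\bq(\gamma_0)\le1/2$. If $1\le\kappa\lo\gamma_0\le\kappa\lo\gamma\le N^{1/9}$, then
\[
\beta_\bq(\gamma)\ge\frac1N\exp\bigg(-\Big(1-\frac{c\ln^2N}{\kappa\lo\gamma_0}\Big)\kappa\lo\gamma\bigg).
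\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $N\ge N_0$ and $1\le\ell\le N^{1/5}$.
\begin{enumerate}
\item[(a)] For any orders, $\lo\gamma^*(\ell)\ge(\sqrt\ell+c\ln N)^2/\kappa$.
\item[(b)] For the orders $p_j=j/(m+1)$, if $n\epsilon^2\le\ell$, then $\displaystyle\lo\gamma^*(\ell)\ge\frac{(\sqrt\ell+c\ln N)^2}{n\epsilon}+\frac\epsilon8$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Appendix~\ref{app:lower}.

\begin{corollary}[Minimax error for many quantiles]\label{cor:minimax}
Let $\ell\ge1$. The following rates are attained by TiltExp for a suitable $\theta$.
\begin{enumerate}
\item[(i)] If some order lies in $[1/4,3/4]$, then, with constants that depend only on $\lo$ and $\hi$,
\[
\gamma^*(\ell)\asymp\min\Big\{1,\ \sqrt{\frac\ell n}+\frac{\ell+\ln^2N}{n\epsilon}\Big\}.
\]
\item[(ii)] If $1/2$ is one of the orders, then $\lo\gamma^*(\ell)=(1+o(1))\psi(\ell)$ along any sequence of problems with $\ell\to\infty$, $\psi(\ell)\to0$ and $\ln^2N/(n\epsilon)=o(\psi(\ell))$.
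\item[(iii)] Let $N\ge N_0$ and $n\epsilon^2\le\ell\le N^{1/5}$. Suppose that $p_j=j/(m+1)$, or that the orders are arbitrary and $n\epsilon^2\le1$. Then, with absolute constants,
\[
\lo\gamma^*(\ell)-\frac{\ell}{n\epsilon}-\frac\epsilon8\ \asymp\ \frac{\sqrt\ell\,\ln N+\ln^2N}{n\epsilon}.
\]
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:minimax}.

\paragraph{Optimality of the offset.} Fix $\theta$, and let $N\to\infty$ with $n\epsilon^2\le1$. Then $\kappa\sim n\epsilon$ and $nI(u)\ge n\epsilon u-1/8$. Suppose that a private estimator satisfies \eqref{eq:main} on $\mathcal P$ with an offset $x/(n\epsilon)$, where $0\le x\le\ln^3N$. Theorem~\ref{thm:tradeoff} applies with $\kappa\lo\gamma_0=(1+o(1))x+O_\theta(1)$. Comparing the two bounds at $\kappa\lo\gamma=N^{1/9}$ gives
\[
x\ge(c-o(1))\,\frac{\ln^2N}{\theta}.
\]
So the offset in Theorem~\ref{thm:upper} has the right dependence on both $N$ and $\theta$.

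\paragraph{Role of the confidence level.} In the same regime, an estimator whose median error has the optimal order must lose a constant fraction of the exponent. It then misses the constant in (ii) for some values of $\ell$. The tuning of $\theta$ therefore cannot be avoided. A dependence on the confidence level is also known to be necessary, for different reasons, in heavy-tailed mean estimation \citep{dllo}.

\begin{remark}
We have not optimized the constants. The ratio $C/c$ and the threshold $N_0$ given by the proofs are very large, and we make no claim about numerical performance at moderate sample sizes.
\end{remark}

\section{Conclusion}

Many quantiles can be estimated privately with nearly the same exponent as one median. Their number is paid for by an additive offset, and this offset has to grow like $1/\theta$ when the exponent is within a factor $1-\theta$ of the optimum. Balancing the two effects gives the term $\sqrt\ell\ln N/(n\epsilon)$ in the minimax error.

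Two questions remain. The second-order term is determined here only for $n\epsilon^2\le\ell\le N^{1/5}$, and it may take another form when sampling dominates or when $\ell$ is much larger than $N$. It would also be interesting to find the constant in front of $\sqrt\ell\ln N$.

\appendix

\section{Proof of Lemma~\ref{lem:qexp}}\label{app:qexp}

Let $f$ be the density of QExp given the data.

(i) Let $\hat x=F_n^{-1}(p)$. We have $F_n<p$ on $[0,\hat x)$ and $F_n\ge p$ on $[\hat x,1]$. So $f$ is nondecreasing on the first interval and nonincreasing on the second, and hence $f(x)\le1/|x-\hat x|$. Condition on $Y_0$ and put $d=|Y_0-\hat x|$. If $\hat x\notin W$, then $Y_1,\dots,Y_T$ all lie within $d/5$ of $Y_0$. On that interval $f\le5/(4d)$, so each of them lies there with probability at most $\frac{2d}5\cdot\frac5{4d}=\frac12$.

(ii) Let $x_0=F^{-1}(p)$ and $t=y/(3\lo)$. We bound $\Prob(Y_0>x_0+3t)$, and may assume $x_0+3t<1$. Since $F(x_0+t)\ge p+\lo t$, Hoeffding's inequality shows that the event $E=\{F_n(x_0+t)\ge p\}$ fails with probability at most $e^{-2ny^2/9}$.

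On $E$, the density $f$ is proportional to $e^{-\epsilon nF_n/2}$ on $[x_0+t,1]$. It is nonincreasing there, so $f(x_0+2t)\le1/t$. Therefore, for $0\le x\le1-x_0-2t$,
\[
f(x_0+2t+x)\le t^{-1}e^{-\epsilon B_x/2},
\]
where $B_x$ is the number of data points in $(x_0+2t,x_0+2t+x]$. This variable is binomial with success probability at least $\lo x$. As $1-e^{-\epsilon/2}\ge\epsilon/3$, we get $\E e^{-\epsilon B_x/2}\le e^{-n\epsilon\lo x/3}$. With $b=n\epsilon y/9$,
\[
\Prob(Y_0>x_0+3t,\ E)\le\min\Big\{1,\ \frac1t\int_t^\infty e^{-n\epsilon\lo x/3}\,dx\Big\}=\min\Big\{1,\frac{e^{-b}}b\Big\}\le2e^{-b}.
\]
The left tail is treated in the same way, starting from $F(x_0-t)\le p-\lo t$. \qed

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Let $M_X$ be the law of $M(X)$, let $\phi_X(o)$ be the acceptance probability, and let $Z_X=\int\phi_X\,dM_X\ge1-\delta$. The law of $\tilde M(X)$ is $\phi_X\,dM_X/Z_X$. This gives the two displayed inequalities.

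Let $X,X'$ be neighbors. Then $\phi_X\le e^{\epsilon_1}\phi_{X'}$ and $|\phi_X-\phi_{X'}|\le\epsilon_1$. Moreover $\phi_X=\phi_{X'}=1$ on $\{\emp_X\le R\}$, whose complement has $M_X$-measure at most $\delta$. Since $M_X-M_{X'}\le(1-e^{-\epsilon_0})M_X$,
\[
Z_{X'}-Z_X=\int(\phi_{X'}-\phi_X)\,dM_X+\int(1-\phi_{X'})\,d(M_X-M_{X'})\le(\epsilon_1+\epsilon_0)\delta .
\]
So the law of $\tilde M(X)$ is at most the law of $\tilde M(X')$ multiplied by
\[
e^{\epsilon_0+\epsilon_1}\frac{Z_{X'}}{Z_X}\le\exp\Big(\epsilon_0+\epsilon_1+\frac{(\epsilon_0+\epsilon_1)\delta}{1-\delta}\Big)=\exp\Big(\frac{\epsilon_0+\epsilon_1}{1-\delta}\Big).
\]
This proves the privacy claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Privacy.} A proposal is $\delta\epsilon$-DP by composition, and $\emp_X$ has sensitivity $1$. Fix any dataset. By Lemma~\ref{lem:qexp}(i) and Fact~\ref{fact:tree}, with probability at least $1-N2^{-T}-\delta/2\ge1-\delta$, every window $W_p$ contains $F_n^{-1}(p)$ and every noisy count is within $R$ of the true count. Suppose that this happens.

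If $[a_p,b_p]$ is the first cell, then $a_p\le F_n^{-1}(p)$, so $F_n(a_p^-)\le p$. Otherwise $\tilde c(a_p)<np$, so $nF_n(a_p^-)\le np+R$. If $[a_p,b_p]$ is the last cell, then $F_n(b_p)\ge p$. Otherwise $\tilde c(b_p)\ge np$, so $nF_n(b_p)\ge np-R$. Hence $\emp_X\le R$.

Lemma~\ref{lem:tilt} thus applies with $\epsilon_0=\delta\epsilon$ and $\epsilon_1=(1-2\delta)\epsilon$. It shows that TiltExp is $\epsilon$-DP.

\paragraph{Decomposition of the error.} For the accepted proposal, put
\[
D=\|F_n-F\|_\infty,\qquad S=(\emp_X-R-1)_+/n,\qquad h=\max_p(b_p-a_p).
\]
Let $p$ be the representative of $p_j$, so that $|p-p_j|\le1/(n\epsilon)$. If $a_p>F^{-1}(p_j)$, then
\[
\lo\big(a_p-F^{-1}(p_j)\big)\le F(a_p^-)-p_j\le D+\frac{\emp_X}n+\frac1{n\epsilon}.
\]
If $b_p<F^{-1}(p_j)$, then $\lo(F^{-1}(p_j)-b_p)\le p_j-F(b_p)$, which obeys the same bound. Therefore
\begin{equation}\label{eq:dec}
\lo\,\err(\bq)\le u_0+D+S+\lo h,\qquad u_0=\frac{R+1+1/\epsilon}{n}.
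\end{equation}
Since $NG$ is bounded by a polynomial in $N/\theta\ge2$, we have $H=O(\ln(N/\theta))$. So $u_0\le C\ln^2(N/\theta)/(\theta n\epsilon)$. We may assume $nI(u)\ge1$, as \eqref{eq:main} is trivial otherwise.

\paragraph{Length of the cells.} In a single proposal, $h\le\frac{20}G\max_{p,i}|Y_{p,i}-F^{-1}(p)|$, where the $Y_{p,i}$ are the $K$ outputs of QExp. Apply Lemma~\ref{lem:qexp}(ii) with budget $\delta\epsilon/(2K)$ and
\[
y=\frac{G\delta u}{20}\ge\frac{18K\ln(eK)}{\delta}\,u .
\]
The two exponents are at least $\ln(eK)\,n\epsilon u$ and $\ln(eK)\,2nu^2$. So a single proposal has $\lo h>\delta u$ with probability at most $6Ke^{-\ln(eK)nI(u)}\le6e^{-nI(u)}$. By Lemma~\ref{lem:tilt}, applied given the data, the accepted proposal satisfies
\begin{equation}\label{eq:h}
\Prob(\lo h>\delta u)\le\frac{6}{1-\delta}\,e^{-nI(u)}.
\end{equation}

\paragraph{Sampling and noise.} Let $u'=(1-\delta)u$. By Lemma~\ref{lem:tilt}, and by \eqref{eq:I} with $v=D$,
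\[
(1-\delta)\,\Prob(D+S>u'\mid X)\le e^{-(1-2\delta)n\epsilon(u'-D)_+}\le e^{-(1-2\delta)nI(u')}\,e^{(1-2\delta)2nD^2}.
\]
Fact~\ref{fact:dkw} gives $\Prob(2nD^2>x)\le2e^{-x}$, so $\E e^{(1-2\delta)2nD^2}\le1+(1-2\delta)/\delta\le1/\delta$. Also $(1-2\delta)I(u')\ge(1-2\delta)(1-\delta)^2I(u)\ge(1-\theta)I(u)$. Together with \eqref{eq:dec} and \eqref{eq:h}, this yields
\[
\Prob\big(\lo\,\err(\bq)>u_0+u\big)\le\frac{1/\delta+6}{1-\delta}\,e^{-(1-\theta)nI(u)} .
\]
The prefactor is at most $\frac87\cdot\frac7\theta=\frac8\theta$, because $\delta=\theta/4$ and $\theta\le1/2$. \qed

\section{Proof of Lemma~\ref{lem:change}}\label{app:change}

On $[p_j-a,p_j+a]$, the slope of $F_\vartheta$ is $\lo$, and $|F_\vartheta(x)-x|\le\lo a+(1-\lo)a=a$. The $k+1$ remaining intervals have length at least $d-2a\ge d/2$. On them, the slope is therefore within $4a/d\le\omega$ of $1$. So $F_\vartheta$ defines some $P_\vartheta\in\mathcal P$. With $\vartheta_0=\vartheta_{k+1}=0$, the mass of the $i$-th remaining interval is a constant plus $\vartheta_i-\vartheta_{i-1}$. Hence the total variation distance between $P_\vartheta$ and $P_{\vartheta'}$ is $\tv{\vartheta'-\vartheta}$.

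Let $\varphi(x_1,\dots,x_n)$ be the probability that $\hat\vartheta\in S$ on a given dataset. Put $P^t=(1-t)P_\vartheta+tP_{\vartheta'}$ and $g(t)=\int\varphi\,d(P^t)^{\otimes n}$. Then
\[
g'(t)=\sum_{i=1}^n\int\varphi_{i,t}\,d(P_{\vartheta'}-P_\vartheta),
\]
where $\varphi_{i,t}(x_i)$ is the integral of $\varphi$ over the other variables under $P^t$. By privacy,
\[
\sup\varphi_{i,t}-\inf\varphi_{i,t}\le(e^\epsilon-1)\inf\varphi_{i,t}\le(e^\epsilon-1)g(t).
\]
So $|g'|\le\kappa\tv{\vartheta'-\vartheta}\,g$, which proves \eqref{eq:priv}.

If $\vartheta'=\vartheta\pm v\one$, the two distributions differ only on the first and last intervals. Their masses are at least $\mu$ and change by $v$. So $\xi=\ln(dP_\vartheta/dP_{\vartheta'})$ satisfies $|\xi|\le v/\mu$. The function $\Lambda(\alpha)=\ln\int e^{\alpha\xi}dP_{\vartheta'}$ vanishes at $0$ and $1$. Its second derivative is a variance of $\xi$, hence at most $v^2/\mu^2$. It follows that $n\Lambda(\alpha)\le\alpha(\alpha-1)\rho_v$ for $\alpha>1$. Since $0\le\varphi\le1$, H\"older's inequality gives
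\[
Q_\vartheta(S)\le Q_{\vartheta'}(S)^{1-1/\alpha}e^{n\Lambda(\alpha)/\alpha}\le Q_{\vartheta'}(S)^{1-1/\alpha}e^{(\alpha-1)\rho_v},
\]
which is \eqref{eq:samp}. \qed

\medskip
We will use \eqref{eq:samp} through the identity
\begin{equation}\label{eq:alpha}
\inf_{\alpha>1}\Big[\alpha\rho+\frac{\alpha}{\alpha-1}b\Big]=(\sqrt\rho+\sqrt b)^2\qquad(\rho,b\ge0).
\end{equation}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Take $k=1$, $a=\gamma$, $u=\lo\gamma$ and $v=\min(u,\epsilon/4)$, so that $2\mu=2d-4\gamma\le1-4\gamma$. Since $\gamma>\gamma^*(\ell)$, some private estimator satisfies $\Prob(|\hat\vartheta-\vartheta|\ge u)\le e^{-\ell}$ for all $\vartheta\in[-u,u]$. Up to a change of sign, the set $S=(-\infty,0]$ has $Q_0(S)\ge1/2$. Apply \eqref{eq:samp} from $0$ to $v$, and then \eqref{eq:priv} from $v$ to $u$. As $Q_u(S)\le e^{-\ell}$, we obtain
\[
\ell\le(\sqrt{\rho_v}+\sqrt{\ln2})^2+\kappa(u-v),\qquad\text{and so}\qquad(\sqrt\ell-\sqrt{\ln2})^2\le\rho_v+\kappa(u-v).
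\]
Here $\rho_v=2nv^2/(2\mu)^2$. If $v<u$, then $\epsilon<4\gamma$, so $\kappa\le(1+4\gamma)n\epsilon\le n\epsilon/(2\mu)^2$. In all cases,
\[
(2\mu)^2(\sqrt\ell-\sqrt{\ln2})^2\le nI(u).
\]
We conclude by applying $\psi$, since $\psi(\lambda\ell)\ge\lambda\psi(\ell)$ for $\lambda\in[0,1]$. \qed

\section{Proof of Lemma~\ref{lem:field}}\label{app:field}

\paragraph{One step.} Let $|\cdot|$ be the Euclidean norm on $\R^3$, and let $\Pi$ be the orthogonal projection on the vectors with zero sum. Define
\[
Ax=(x_2-x_3,\ x_3-x_1,\ x_1-x_2)+\tfrac12\Pi x .
\]
Then $A=A\Pi=\Pi A$. If $x=\Pi x$, we have $\langle Ax,x\rangle=|x|^2/2$ and $|Ax|=\sqrt{13/4}\,|x|\le2|x|$. For such $x$, put
\[
\phi(x)=\frac13\one+\frac{Ax}{8\sqrt{1+|x|^2}},\qquad g(x)=\frac{|x|^2}{\sqrt{1+|x|^2}} .
\]
The vector $\phi(x)$ is a positive probability vector, and
\begin{equation}\label{eq:drift}
\langle\phi(x),x\rangle=g(x)/16 .
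\end{equation}
For $\alpha_1,\alpha_2,\alpha_3\in[0,1]$, let $e^1=(\alpha_1,1,1)$, $e^2=(0,\alpha_2,1)$ and $e^3=(0,0,\alpha_3)$. A direct computation gives
\[
\sum_{s=1}^3(Ae^s)_s=1+\frac12\Big(\frac23\sum_s\alpha_s-1\Big)\ge\frac12 .
\]
Since $|\Pi e^s|\le\sqrt3/2$ and $\sum_s|(Ax)_s|\le2\sqrt3|x|$, we also have $\sum_s(Ax)_s\langle x,\Pi e^s\rangle\le3|x|^2$. Finally $(1+|x|^2)^{-1/2}\ge1-g(x)$. Writing $d\phi_s(x)[\cdot]$ for the differential of the $s$-th coordinate of $\phi$, we obtain
\begin{equation}\label{eq:local}
\sum_{s=1}^3d\phi_s(x)[\Pi e^s]=\frac{\sum_s(Ae^s)_s}{8(1+|x|^2)^{1/2}}-\frac{\sum_s(Ax)_s\langle x,\Pi e^s\rangle}{8(1+|x|^2)^{3/2}}\ge\frac{1-7g(x)}{16}.
\end{equation}

\paragraph{The walk.} Consider the ternary tree of triadic intervals of $\{1,\dots,3^L\}$. The children of an internal node $J$ are $J_1,J_2,J_3$, from left to right. Let $\bar z_J$ be the mean of $z$ on $J$, let $\sigma=256\,\Omega/L$, and put
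\[
x^J=\sigma^{-1}\Pi(\bar z_{J_1},\bar z_{J_2},\bar z_{J_3})=\sigma^{-1}(\bar z_{J_s}-\bar z_J)_{s=1,2,3}.
\]
A walk starts at the root and moves from $J$ to $J_s$ with probability $\phi_s(x^J)$. Let $w_J(z)$ be the probability that it visits $J$, and let $w_i(z)$ be the probability that it ends at the leaf $i$. These functions are smooth and positive, and $\sum_iw_i=1$.

Below, sums over $J$ run over the internal nodes. We have $\sum_Jw_J=L$. By \eqref{eq:drift}, a step from $J$ increases $\bar z$ by $\sigma g(x^J)/16$ on average. The total increase along the walk is at most $\max z-\min z\le\Omega$. Therefore
\begin{equation}\label{eq:telescope}
\sum_Jw_J\,g(x^J)\le\frac{16\,\Omega}{\sigma}=\frac L{16}.
\end{equation}

\paragraph{The divergence.} The function $w_i$ is the product of the transition probabilities on the path to $i$, and $w_{J_s}=w_J\phi_s(x^J)$. By the product rule,
\[
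\sum_iD_iw_i=\sum_Jw_J\sum_{s=1}^3\sum_{i\in J_s}\frac{w_i}{w_{J_s}}\,d\phi_s(x^J)[D_ix^J].
\]
Let $i\in J_s$. Then $D_i\bar z_{J_{s'}}$ equals $0$ if $s'<s$, equals $1$ if $s'>s$, and lies in $[0,1]$ if $s'=s$. The weights $w_i/w_{J_s}$ sum to one. So the weighted average of $D_ix^J$ over $i\in J_s$ is $\sigma^{-1}\Pi e^s$, for some $\alpha_s\in[0,1]$. By \eqref{eq:local} and \eqref{eq:telescope},
\[
\sum_iD_iw_i\ge\frac1{16\sigma}\sum_Jw_J\big(1-7g(x^J)\big)\ge\frac{L}{32\sigma}=2^{-13}\frac{L^2}{\Omega}.
\]
This is the claimed inequality. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We average over a large cube of parameters, as in the reduction to data-independent noise of \citet{bdkt}. Here $\Theta=[-(k+1)u,(k+1)u]^k$. Let $\Theta_0=[-ku,ku]^k$, so that the volumes satisfy $|\Theta|\le e|\Theta_0|$.

\paragraph{Step 1: a set of typical errors.} Draw $\vartheta$ uniformly in $\Theta_0$, and then $\hat\vartheta$ from $Q_\vartheta$. With probability at least $1/2$, the vector $z=\vartheta-\hat\vartheta$ has $\|z\|_\infty\le\lo\gamma_0$. Rounding $\|z\|_\infty/2$ down to a multiple $r$ of $u/\sqrt k$ shows that such a $z$ lies in one of the sets
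\[
\big\{z:\ \|z\|_\infty\le2r+2u/\sqrt k,\ \ \pm z_j\ge r\big\},\qquad 0\le r\le\lo\gamma_0/2\le u/2 .
\]
For large $k$, there are at most $2k(1+\sqrt k/2)\le k^2/2$ such sets. So one of them, which we call $U$, has probability at least $k^{-2}$.

The cubes and the inequalities \eqref{eq:priv} and \eqref{eq:samp} are invariant if we change the sign of both $\vartheta$ and $\hat\vartheta$, or reverse the order of their coordinates. We may thus assume that the sign in $U$ is $+$ and that $j\ge k/2$.

\paragraph{Step 2: a shift paid by sampling.} Apply \eqref{eq:samp} to the set $\vartheta-U$ and average over $\vartheta\in\Theta_0$. By Jensen's inequality and \eqref{eq:alpha},
\begin{equation}\label{eq:step2}
\frac1{|\Theta_0|}\int_{\Theta_0}Q_{\vartheta+v\one}(\vartheta-U)\,d\vartheta\ge\exp\Big(-\big(\sqrt{\rho_v}+\sqrt{2\ln k}\big)^2\Big).
\end{equation}

\paragraph{Step 3: the flow.} Let $B=\lceil\sqrt k\rceil$, $L=\lfloor\frac13\log_3k\rfloor$ and $\Omega=4r+5u/\sqrt k$. For large $k$, we have $B3^L\le k/2$ and $L\ge\frac14\ln k$. Choose disjoint blocks $J^1,\dots,J^B$ of $3^L$ consecutive indices in $\{1,\dots,j\}$. Using the functions of Lemma~\ref{lem:field} on each block, define on $\R^k$ the vector field
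\[
V(z)=\frac1B\sum_{b=1}^B\sum_{i\in J^b}w_i(z|_{J^b})\,\one_{[i,j]} .
\]
It is a convex combination of the vectors $\one_{[i,j]}$. So $V_j=1$, $\|V\|_\infty\le1$ and $\tv V\le1$. Being smooth and bounded, it generates a flow $(\Phi_t)$ of diffeomorphisms of $\R^k$. We run this flow up to the time $t=u-v-r\in[u/4,u]$.

On $J^b$, the terms of $V$ that come from other blocks are constant vectors, and the term that comes from $J^b$ has coordinates in $[0,1/B]$. So the oscillation (maximum minus minimum) on $J^b$ grows by at most $t/B\le u/\sqrt k$ along the flow. For a starting point in $U+v\one$, it is initially at most $4r+4u/\sqrt k$, and hence it never exceeds $\Omega$. Along these trajectories, Lemma~\ref{lem:field} gives
\[
\operatorname{div}V=\frac1B\sum_b\sum_{i\in J^b}D_iw_i(z|_{J^b})\ge2^{-13}\frac{L^2}\Omega .
\]
By Liouville's formula, the Jacobian determinant of $\Phi_t$ on $U+v\one$ is at least $e^\Gamma$, where
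\[
\Gamma=\frac{2^{-19}\,u\ln^2k}{\Omega}.
\]
Moreover, the $j$-th coordinate of $\Phi_t$ is at least $r+v+t=u$ on $U+v\one$.

\paragraph{Step 4: change of variables.} Each $P_\vartheta$ is a mixture of the same $2k+1$ uniform laws, with weights that are affine in $\vartheta$. So $Q_\vartheta$ is a finite mixture of fixed laws with polynomial weights. It has a density $f(\vartheta,y)$, polynomial in $\vartheta$, with respect to the sum $\lambda$ of these laws. Applying \eqref{eq:priv} to rational parameters and using continuity, we get, for $\lambda$-almost every $y$,
\[
f(\vartheta',y)\ge e^{-\kappa\tv{\vartheta'-\vartheta}}f(\vartheta,y)\qquad\text{for all }\vartheta,\vartheta'\in\Theta .
\]
Fix such a $y$ and let $E_y=\{\vartheta+v\one:\vartheta\in\Theta_0,\ \vartheta-y\in U\}$. The diffeomorphism $\vartheta\mapsto y+\Phi_t(\vartheta-y)$ moves each point by at most $t$, both for $\|\cdot\|_\infty$ and for $\tv\cdot$. Since $v+t\le u$, it maps $E_y$ into $\{\vartheta\in\Theta:\vartheta_j-y_j\ge u\}$. The hyperplane $\vartheta_j-y_j=u$ has zero volume, so
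\[
\int_{\{\vartheta\in\Theta:\ \|\vartheta-y\|_\infty>u\}}f(\vartheta,y)\,d\vartheta\ \ge\ e^{\Gamma-\kappa t}\int_{E_y}f(\vartheta,y)\,d\vartheta .
\]
Integrating with respect to $\lambda(dy)$ gives
\[
|\Theta|\,\beta_\bq(\gamma)\ge e^{\Gamma-\kappa t}\int_{\Theta_0}Q_{\vartheta+v\one}(\vartheta-U)\,d\vartheta .
\]
With \eqref{eq:step2} and $|\Theta|\le e|\Theta_0|$, this is \eqref{eq:key}. \qed

\section{Proofs of Theorems~\ref{thm:tradeoff} and~\ref{thm:lower}}\label{app:lower}

We take $c=2^{-27}$ and $k=\lfloor N^{1/4}\rfloor$. Throughout, $N$ is large enough in terms of $\lo$ and $\hi$. In particular $k\ge k_0$ and $\ln k\ge\frac15\ln N$. Recall that $m\ge N$ and $n\epsilon\ge N-1$.

\paragraph{Selection among arbitrary orders.} Sort the $N$ representatives, let $s=\lceil\sqrt N\rceil+2$, and keep those of ranks $s,2s,\dots,ks$. Note that $(k+1)s\le N$. Two representatives whose ranks differ by $i$ are at distance at least $(i-1)/(n\epsilon)$. So the selected orders are $d$-separated with $d=\sqrt N/(n\epsilon)$. Since $\frac14+\frac15<\frac12$, the condition $(k+1)\gamma\le\omega d/4$ holds whenever $\kappa\lo\gamma\le2N^{1/5}$.

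\paragraph{Proof of Theorem~\ref{thm:tradeoff}.} Apply Lemma~\ref{lem:key} to these orders with $v=0$. As $\gamma/\gamma_0\le N^{1/9}\le\sqrt k$, we have $4r+5u/\sqrt k\le7\lo\gamma_0$. Also $1+2\ln k\le\ln N$. Dropping the term $-\kappa r$ from \eqref{eq:key} gives
\[
\ln\frac1{\beta_\bq(\gamma)}\le\ln N+\kappa\lo\gamma-\frac{2^{-19}}{175}\,\frac{\gamma}{\gamma_0}\ln^2N .
\]
This proves the theorem, since $2^{-19}/175\ge c$. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.} Put $\tau=\sqrt\ell+c\ln N$, so that $\tau^2\le2N^{1/5}$. Let $u=\lo\gamma$ be the claimed lower bound, and suppose that $\gamma^*(\ell)<\gamma$. Then some private $\bq$ has $\beta_\bq(\gamma)\le e^{-\ell}\le1/2$. We will apply Lemma~\ref{lem:key} with $\gamma_0=\gamma$. Writing $\Omega=4r+5u/\sqrt k$, the inequality of arithmetic and geometric means gives
\[
\kappa r+\frac{2^{-19}u\ln^2k}{\Omega}=\frac{\kappa\Omega}4+\frac{2^{-19}u\ln^2k}{\Omega}-\frac{5\kappa u}{4\sqrt k}\ge2^{-10}\sqrt{\kappa u}\,\ln k-\frac{2\kappa u}{\sqrt k}.
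\]
So, whenever the lemma applies,
\begin{equation}\label{eq:amgm}
\ell\le\big[\kappa(u-v)+\rho_v\big]-2^{-10}\sqrt{\kappa u}\,\ln k+\Big[1+2\ln k+\sqrt{8\rho_v\ln k}+\frac{2\kappa u}{\sqrt k}\Big].
\end{equation}

In case (a), use the orders selected above and $v=0$. Then $\kappa u=\tau^2$, $\rho_v=0$, and the first bracket equals $\tau^2$.

In case (b), we have $n\epsilon u=\tau^2+n\epsilon^2/8\le\frac98\tau^2$. So $\epsilon\le\ell/(n\epsilon)\le u=O(N^{-4/5})$. Since $m\ge N$, we can select $k$ orders within $2N^{-1/4}$ of $1/2$, with a constant spacing $d\in[N^{-1/2},2N^{-1/2}]$. Then $(k+1)\gamma=O(N^{-11/20}/\lo)\le\omega d/4$ and $\mu=\frac12-O(N^{-1/4})$. Take $v=\epsilon/4\le u/4$. As $n\epsilon^2\le N^{1/5}$ and $(\kappa-n\epsilon)u\le\epsilon\cdot n\epsilon u=O(1)$,
\[
\rho_v=\frac{n\epsilon^2}8+O(1),\qquad\kappa(u-v)=n\epsilon u-\frac{n\epsilon^2}4+O(1).
\]
So the first bracket equals $\tau^2+O(1)$.

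In both cases, $\tau^2\le\kappa u\le3\tau^2$, $\rho_v=O(\tau^2)$, $\ln k=O(\tau)$ and $\tau=O(\sqrt k)$. The second bracket is thus $O(\tau\sqrt{\ln N})$, and \eqref{eq:amgm} becomes
\[
\tau^2-\ell\ge\frac{2^{-10}}5\,\tau\ln N-O\big(\tau\sqrt{\ln N}\big).
\]
On the other hand, $\tau^2-\ell=(\tau-\sqrt\ell)(\tau+\sqrt\ell)\le2c\,\tau\ln N$. This is a contradiction for large $N$. \qed

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

By Theorem~\ref{thm:upper}, for every $\theta\in(0,1/2]$,
\begin{equation}\label{eq:radius}
\lo\gamma^*(\ell)\le\frac{C\ln^2(N/\theta)}{\theta\,n\epsilon}+\psi\Big(\frac{\ell+\ln(8/\theta)}{1-\theta}\Big).
\end{equation}

(i) The upper bound is \eqref{eq:radius} with $\theta=1/2$, together with $\err\le1$. Lemma~\ref{lem:one} with $d\ge1/4$ gives $\gamma^*(\ell)\gtrsim\min(1,\psi(\ell))$. If $N<N_0$, this is enough, since then $\ln^2N=O(\ell)$. Otherwise Theorem~\ref{thm:lower}(a) also gives $\lo\gamma^*(\ell)\ge\lo\gamma^*(1)\ge c^2\ln^2N/(2n\epsilon)$.

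(ii) Fix $\theta$. Since $\psi(\ell)\ge\ell/(n\epsilon)$ and $\ell\to\infty$, the first term of \eqref{eq:radius} is $o(\psi(\ell))$. By concavity, the second is at most $(1+o(1))\psi(\ell)/(1-\theta)$. Letting $\theta$ tend to $0$ slowly gives the upper bound. In particular $\gamma^*(\ell)\to0$. The lower bound follows from Lemma~\ref{lem:one} with $d=1/2$ and $\gamma$ decreasing to $\gamma^*(\ell)$.

(iii) Take $\theta=\min(1/2,\ln N/\sqrt\ell)$, so that $1/\theta\le N$. Then
\[
\frac{\ln^2(N/\theta)}\theta\le8\ln^2N+4\sqrt\ell\,\ln N,\qquad
\frac{\ell+\ln(8/\theta)}{1-\theta}\le\ell+2\sqrt\ell\,\ln N+2\ln(8N).
\]
As $\psi(x)\le x/(n\epsilon)+\epsilon/8$, the upper bound follows from \eqref{eq:radius}. For regular orders, the lower bound is Theorem~\ref{thm:lower}(b). If $n\epsilon^2\le1$, then $\epsilon\le1/(n\epsilon)\le1/(N-1)$. With $\tau=\sqrt\ell+c\ln N$ we then have $\epsilon\tau^2\le1$, and Theorem~\ref{thm:lower}(a) gives
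\[
\lo\gamma^*(\ell)\ge\frac{(1-\epsilon)\tau^2}{n\epsilon}\ge\frac{\tau^2-2}{n\epsilon}+\frac\epsilon8 .
\]
For large $N$, the constant $2$ is absorbed by the term $c^2\ln^2N$ in $\tau^2$. \qed

\end{document}
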